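# Brenier Theorems without a Cost: Elliptic Jacobian Constraints Are Flexible in the Plane and Rigid in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring a symmetric positive definite Jacobian singles out one generative mapping between any two smooth positive densities on $\mathbb R^D$. We ask which other smooth, connected, closed and scale-invariant constraints on the Jacobian do so. We call a constraint well-posed if it always admits exactly one diffeomorphic generator, depending continuously on the densities.

In the plane we find infinite-dimensional freedom. Prescribe the rotation angle of the Jacobian as a function $\Theta$ of its shape, which is a point of a hemisphere. If $\Theta$ is smooth up to the boundary and $\max|\nabla\Theta|<1$, the constraint is well-posed. Conversely, every well-posed planar constraint is given by some $\Theta$ on the open hemisphere with $|\nabla\Theta|\le1$. Outside a three-parameter family, the classes we construct are not optimal for any nontrivial continuous cost.

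For $D\ge3$ we prove rigidity. An elliptic constraint, meaning one with no tangent shear direction, is well-posed if and only if it describes gradients of convex functions followed by one fixed linear map.

## 1 Introduction

Many mappings push a given distribution $\mathbb P$ to a given distribution $\mathbb Q$. When the mapping itself is the object of interest, as in style transfer or domain adaptation, the model has to remove this ambiguity.

Korotin et al. (2021) open their work on Wasserstein-2 generative networks with this issue. Monotonicity removes the ambiguity on the line but not in higher dimensions, so they impose cyclic monotonicity. For a diffeomorphism, this is a pointwise condition: the Jacobian is symmetric and positive definite. By Brenier (1991) and McCann (1995), the condition is weak enough to reach every target and strong enough to leave only one generator.

This raises a basic question. **Which pointwise conditions on the Jacobian have this property?** Every earlier example known to us is cut out by linear equations and comes from optimal transport or from a limit of it. One might expect existence and uniqueness always to reflect a transport cost.

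In the plane they do not. Identify $\mathbb R^2$ with $\mathbb C$ and consider the condition

$$\arg g_z=\lambda\,\big|g_{\bar z}/g_z\big|^2.\tag{1}$$

It asks the mapping to rotate by an angle determined by its local anisotropy. The case $\lambda=0$ is cyclic monotonicity. We show that for every $|\lambda|<1$, exactly one diffeomorphism with positive Jacobian determinant satisfies (1) and connects two given smooth positive densities. No cost explains this when $\lambda\ne0$, and uniqueness fails when $|\lambda|>1$.

Our **main contributions** concern smooth positive densities and the constraints of Definition 3.1.

1. We prove existence, uniqueness and stability for a family of planar constraints parametrized by a function $\Theta$ of two variables, smooth up to the boundary of its domain, with $\max|\nabla\Theta|<1$.
2. We show that every well-posed planar constraint has this form in the interior of that domain, with $|\nabla\Theta|\le1$. Thus the threshold is sharp.
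3. We show that the nonlinear members of the family are not optimal transport classes for any nontrivial continuous cost.
4. We prove that for $D\ge3$, cyclic monotonicity is the only well-posed elliptic constraint, up to a fixed linear map.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 states the results, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Related Work

**Cyclically monotone generators.** Gradients of input convex networks (Amos et al., 2017) serve as generators in Makkuva et al. (2020), Korotin et al. (2021) and Huang et al. (2021). Between smooth positive densities on $\mathbb R^D$, the Brenier map is a smooth diffeomorphism (Caffarelli, 1992; Cordero-Erausquin & Figalli, 2019).

**Other canonical mappings.** Other costs give other existence and uniqueness theorems (Gangbo & McCann, 1996). The triangular map of Rosenblatt (1952) and Knothe (1957) is a limit of optimal maps (Carlier et al., 2010). De Lara & Ganassali (2025) ask what makes a matching good, and compare cyclically monotone, triangular and quantile-preserving maps. Buchholz et al. (2022) study identifiability in nonlinear independent component analysis under particular Jacobian constraints. These works analyze given constructions. Here the constraint is the unknown.

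**Sources of the methods.** Our coordinates are the usual conformal coordinates on $SL_2(\mathbb R)$, viewed as anti-de Sitter space. In them, achronal surfaces are graphs of 1-Lipschitz functions (Mess, 2007; Bonsante & Seppi, 2020). We parametrize graphs of mappings as in Minty (1962) and treat them as generalized holomorphic curves, in the spirit of Gromov (1985). The analytic tools come from the theory of Beltrami equations (Astala et al., 2009).

Our way of excluding degenerate Jacobians adapts an idea of Lewy (1936) and is related to the separation argument of Faraco & Székelyhidi (2008). Uniqueness uses a lemma of Franks (1988) from Brouwer's theory of planar homeomorphisms. The last step of the rigidity proof is a second fundamental form computation of the kind used for homogeneous varieties (Landsberg, 1999).

## 3 Preliminaries

Let $\mathcal D$ be the set of strictly positive $C^\infty$ probability densities on $\mathbb R^D$. We impose no moment or tail conditions. Densities and mappings carry the topology of locally uniform convergence of all derivatives. An orientation-preserving diffeomorphism $g$ pushes $p$ to $q$ exactly when

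$$\det Dg=p/(q\circ g).\tag{2}$$

We write $GL^+$ for the matrices with positive determinant, $\mathrm{Sym}$ for the symmetric matrices, and $\mathrm{SPD}$ for the symmetric positive definite ones.

**Definition 3.1.** A **constraint** is a connected smooth embedded submanifold $\Sigma\subset GL^+$ without boundary that is closed in $GL^+$ and invariant under multiplication by positive numbers. Let $\mathcal G(\Sigma)$ be the class of smooth diffeomorphisms $g$ of $\mathbb R^D$ with $Dg(x)\in\Sigma$ for all $x$.

- $\Sigma$ is **well-posed** if, for all $p,q\in\mathcal D$, exactly one $g\in\mathcal G(\Sigma)$ pushes $p$ to $q$, and $g$ depends continuously on $(p,q)$.
- $\Sigma$ is **elliptic** if no tangent space $T_A\Sigma$ contains a rank-one matrix $v\xi^\top$ with $\xi^\top A^{-1}v=0$.

The excluded matrices are shear directions: rank-one changes of $A$ that preserve its determinant. For $L\in GL^+$, the constraint $L\cdot\mathrm{SPD}$ is elliptic, since its rank-one tangent vectors are $\pm L\xi\xi^\top$. The triangular constraint is not elliptic.

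**Coordinates in the plane.** Write $A\in GL^+$ as $Az=az+b\bar z$, so that $\det A=|a|^2-|b|^2$. For $A=Dg$ we have $a=g_z$ and $b=g_{\bar z}$. Define the **scale**, **angle** and **shape** of $A$ by

$$\tau=\tfrac12\log\det A,\qquad \theta=\arg a,\qquad \sigma=(\beta,s)=\Big(\frac b{|a|},\frac{\sqrt{\det A}}{|a|}\Big).$$

The angle is that of the rotation in the polar decomposition of $A$. The shape lies in the open hemisphere $\mathbb S_+=\{|\beta|^2+s^2=1,\ s>0\}$, which carries the round metric $d$. These coordinates identify $GL^+$ with $\mathbb R\times(\mathbb R/2\pi\mathbb Z)\times\mathbb S_+$. Expanding $|a-a'|^2-|b-b'|^2$ gives

$$\det(A-A')=2|a||a'|\big[\cos d(\sigma,\sigma')-\cos(\theta-\theta')\big]\quad\text{if }\det A=\det A'.\tag{3}$$

Every smooth $\Theta:\mathbb S_+\to\mathbb R$ defines a constraint

$$\Sigma_\Theta=\{A\in GL^+:\ \theta=\Theta(\sigma)\bmod 2\pi\}.$$

The choice $\Theta=0$ gives $\mathrm{SPD}$.

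## 4 Well-Posed Jacobian Constraints

Subsection 4.1 treats the plane, and Subsection 4.2 treats higher dimensions.

### 4.1 Flexibility in the Plane

**Theorem 4.1 (Existence, Uniqueness and Stability).** *Let $D=2$. Let $\Theta$ be smooth on the closed hemisphere, with $\max|\nabla\Theta|<1$. Then $\Sigma_\Theta$ is well-posed.*

The proof uses no potential and no dual problem. For uniqueness, suppose that $g$ and $g'$ are different solutions. Then $(g')^{-1}\circ g$ preserves a probability density, so it is recurrent. Recurrence forces a fixed point of positive index, whereas (3) makes every index negative.

For existence, we rewrite the problem as a nonlinear Beltrami equation and solve it for densities that are constant near infinity. The main estimate bounds the displacement independently of that constant, which lets us send it to zero.

**Theorem 4.2 (Necessity of the Gradient Bound).** *Let $D=2$.*

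1. *Every well-posed constraint equals $\Sigma_\Theta$ for a smooth $\Theta:\mathbb S_+\to\mathbb R$ with $|\nabla\Theta|\le1$.*
2. *If $|\nabla\Theta|>1$ somewhere, two different linear maps in $\Sigma_\Theta$ connect the same pair of Gaussians.*
3. *$\Sigma_\Theta$ is elliptic if and only if $|\nabla\Theta|<1$ on $\mathbb S_+$.*

The graph of $g$ is **$c$-cyclically monotone** if $\sum_ic(x_i,g(x_i))\le\sum_ic(x_{i+1},g(x_i))$ for all finite cycles of points. This is the standard necessary condition for optimality.

**Theorem 4.3 (Absence of a Cost).** *Let $\Theta$ be as in Theorem 4.1, and suppose that $\Sigma_\Theta$ is not of the form $L\cdot\mathrm{SPD}$. Let $c:\mathbb R^2\times\mathbb R^2\to\mathbb R$ be continuous. If every member of $\mathcal G(\Sigma_\Theta)$ has a $c$-cyclically monotone graph, then $c(x,y)=c_1(x)+c_2(y)$.*

Such a cost does not distinguish between couplings. The excluded constraints $L\cdot\mathrm{SPD}$ form a three-parameter family.

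The planar theorem can also be used autoregressively.

**Corollary 4.4 (Planar Blocks).** *Let $\Theta$ be as in Theorem 4.1. Write $x\in\mathbb R^{2m}$ as $(x^1,\dots,x^m)$ with $x^i\in\mathbb R^2$. Between any two positive Schwartz probability densities on $\mathbb R^{2m}$, there is exactly one continuous generator whose $i$-th block depends only on $x^1,\dots,x^i$ and belongs to $\mathcal G(\Sigma_\Theta)$ as a function of $x^i$, for every $i$.*

### 4.2 Rigidity in Higher Dimensions

Triangular constructions allow shears between the blocks. Once shears are excluded, the freedom disappears.

**Theorem 4.5 (Characterization of Cyclic Monotonicity).** *Let $D\ge3$. An elliptic constraint $\Sigma$ is well-posed if and only if $\Sigma=L\cdot\mathrm{SPD}$ for some $L\in GL^+$. In that case every member of $\mathcal G(\Sigma)$ has the form $L\nabla\psi$ with $\psi$ convex.*

A count explains the dichotomy. Uniqueness between Gaussians forces a constraint to impose at least $D(D-1)/2$ equations. Together with (2), these govern the $D$ components of $g$. The system is determined when $D=2$ and overdetermined when $D\ge3$.

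## 5 Examples

**Rotation-equivariant generators.** Condition (1) corresponds to $\Theta=\lambda|\beta|^2$. At distance $t$ from the pole, $\Theta=\lambda\sin^2t$, so $\max|\nabla\Theta|=|\lambda|$. The class contains the identity and is invariant under conjugation by rotations. The tangent space at $I$ is $\mathrm{Sym}$, but for $\lambda\neq0$ the constraint contains nonsymmetric matrices. It is therefore not of the form $L\cdot\mathrm{SPD}$.

**Cycle-consistent generators.** Inversion sends $(a,b)$ to $(\bar a,-b)/\det A$. Hence the inverses of $\Sigma_\Theta$ form $\Sigma_{\Theta^*}$, where

$$\Theta^*(\beta,s)=-\Theta(-\beta,s).$$

For $\Theta=\frac12(\operatorname{Re}\beta)^3$ we have $\Theta^*=\Theta$ and $\max|\nabla\Theta|=1/\sqrt3$. The generator from $q$ to $p$ is then exactly the inverse of the generator from $p$ to $q$. Theorem 4.3 applies for the same reason as above. So adding cycle consistency does not restore a cost.

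**Triangular generators.** Lower triangular matrices with positive diagonal correspond to $\Theta=\arcsin(\operatorname{Im}\beta)$, for which $|\nabla\Theta|\equiv1$. The Knothe–Rosenblatt constraint lies exactly on the threshold.

## 6 Conclusion

Among elliptic Jacobian constraints, cyclic monotonicity is forced when $D\ge3$, up to a linear output layer. In the plane it is one member of an infinite-dimensional family, whose nonlinear members have no underlying cost.

We have not decided well-posedness when $\sup|\nabla\Theta|=1$, or when $\Theta$ is not smooth up to the boundary. We have not classified non-elliptic constraints for $D\ge3$, and we make no claim about densities that vanish or are not smooth.

## Appendix A. Proofs

Subsection A.1 states the planar results we cite. Subsections A.2 and A.3 prove Theorem 4.1. Subsection A.4 proves the other results of Subsection 4.1, and Subsection A.5 proves Theorem 4.5. We write $B_R$ for the disc of radius $R$ about the origin and $|E|$ for area.

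### A.1 Tools from Planar Analysis and Dynamics

Facts (F1) and (F2) can be found in Astala et al. (2009, Chapters 3–5).

**(F1) Cauchy and Beurling transforms.** Let $2<r<\infty$, let $r'$ be the conjugate exponent, and let $\omega\in L^r\cap L^{r'}$. The Cauchy transform $f=\mathcal C\omega$ is continuous and vanishes at infinity. It satisfies $f_{\bar w}=\omega$ and $f_w=\mathcal S\omega$, where $\mathcal S$ is the Beurling transform. Moreover,

$$[f]_{C^{1-2/r}}\le C_r\|\omega\|_r,\qquad \|f\|_\infty\le C_r\big(\|\omega\|_r\|\omega\|_{r'}\big)^{1/2}.$$

The norms of $\mathcal S$ on $L^r$ and $L^{r'}$ agree, and they tend to $1$ as $r\to2$.

**(F2) Quasiregular maps.** A continuous $f\in W^{1,2}_{\rm loc}$ is $\kappa$-quasiregular if $|f_{\bar w}|\le\kappa|f_w|$, where $\kappa<1$. It is then a holomorphic function of a locally bi-Hölder, orientation-preserving homeomorphism. On a connected open set, the following hold.

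- A nonconstant quasiregular map is open, has positive local degrees, and vanishes only to finite order.
- Isolated singularities of bounded quasiregular maps are removable.
- Bounded families of $\kappa$-quasiregular maps are normal, and their limits are $\kappa$-quasiregular.
- A locally uniform limit of injective $\kappa$-quasiregular maps is injective or constant.

**(F3) Similarity principle** (Bers & Nirenberg, 1955). Suppose that a $C^1$ function on a disc satisfies $|f_{\bar z}|\le\kappa|f_z|+C|f|$ with $\kappa<1$. Then either $f\equiv0$, or its zeros are isolated and have positive index.

**(F4) Recurrence forces index one** (Franks, 1988, Proposition 1.3). Let $h$ be an orientation-preserving homeomorphism of the plane. Suppose that an open disc $B$ satisfies $h(B)\cap B=\emptyset$ and $h^n(B)\cap B\ne\emptyset$ for some $n>1$. Then $h-\mathrm{id}$ has winding number $1$ along some simple closed curve that contains no fixed point.

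### A.2 The Constraint as a Beltrami Equation

In this subsection and the next, $\Theta$ is as in Theorem 4.1, $k=\max|\nabla\Theta|$, and $\mathcal G=\mathcal G(\Sigma_\Theta)$.

Rotating the target adds a constant to $\theta$ and rotates $\beta$. We may therefore assume that $\Theta$ vanishes at the pole, so that $|\Theta|\le k\pi/2$. For points $\sigma,\sigma'$ of the closed hemisphere at distance $d$,

$$\cos\big(\Theta(\sigma)-\Theta(\sigma')\big)-\cos d\ \ge\ \cos kd-\cos d\ \ge\ c_kd^2,\qquad c_k>0.\tag{4}$$

The function $\Theta^*$ of Section 5 satisfies the same assumptions. Statements about $\mathcal G$ therefore have counterparts for the inverse maps.

**Lemma A.1 (Twisted Monotonicity).** *There is an odd homeomorphism $\ell$ of the unit circle, extended by $\ell(x)=\ell(x/|x|)$, such that every $g\in\mathcal G$ satisfies*

$$\langle g(x')-g(x),\ \ell(x'-x)\rangle>0\qquad(x\ne x').$$

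*Proof.* For $\gamma\in\mathbb R$ put $\beta_0=-\exp(2i\gamma)$, $\sigma_0=(\beta_0,0)$ and $\theta_0=\Theta(\sigma_0)$. Set

$$e=\exp\big(i(\gamma-\theta_0/2)\big),\qquad \ell(e)=\exp\big(i(\gamma+\theta_0/2)\big).\tag{5}$$

Since $|d\theta_0/d\gamma|\le2k$, both angles increase strictly with $\gamma$. Both increase by $\pi$ when $\gamma$ does. Hence $\ell$ is an odd homeomorphism. For $A\in\Sigma_\Theta$, inequality (4) gives

$$\langle Ae,\ell(e)\rangle=\operatorname{Re}\big(a\exp(-i\theta_0)-b\bar\beta_0\big)=|a|\big[\cos(\theta-\theta_0)-\cos d(\sigma,\sigma_0)\big]>0.$$

Integrate this along the segment from $x$ to $x'$. ∎

For $A\in\Sigma_\Theta$ put $n=s\cosh\tau+\cos\theta$. Then $n\ge\cos(k\pi/2)>0$ and $\det(A+I)=2|a|n$. The Cayley transform $U=(A-I)(A+I)^{-1}$ acts by $Uz=hz+\zeta\bar z$, where

$$h=\frac{s\sinh\tau+i\sin\theta}{n},\qquad \zeta=\frac\beta n.\tag{6}$$

In particular, $U$ is bounded by a constant depending only on $\Theta$. Formulas (6), with $\theta=\Theta(\sigma)$, make sense on the closed hemisphere.

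When $s=0$, we call $U$ a **boundary matrix**. It does not depend on $\tau$. In the notation of (5), substitution gives

$$Ue=-e,\qquad U\big(i\ell(e)\big)=i\ell(e),\qquad\det U=-1.\tag{7}$$

**Lemma A.2 (Beltrami Form).** *There is a closed Jordan domain $Z$, with $0$ in its interior, such that for each $\tau$ the map $\sigma\mapsto\zeta$ is a diffeomorphism from the closed hemisphere onto $Z$. Thus (6) defines a smooth function $h=H(\tau,\zeta)$, and $H(\tau,0)=\tanh(\tau/2)$.*

*For every compact interval $J$, the restriction of $H$ to $J\times Z$ has an extension to $\mathbb R\times\mathbb C$ that is smooth near $J\times Z$ and satisfies*

$$|H(\tau,\zeta)-H(\tau',\zeta')|\le\kappa|\zeta-\zeta'|+C|\tau-\tau'|,\qquad\kappa=\kappa(J)<1.$$

*Proof.* We have $U-U'=2(A+I)^{-1}(A-A')(A'+I)^{-1}$. For equal scales, (3) and (4) give

$$|\zeta-\zeta'|^2-|h-h'|^2=\frac{2[\cos(\theta-\theta')-\cos d]}{nn'}\ge\frac{2c_kd^2}{nn'}.$$

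This extends to the closed hemisphere by continuity. Hence $\sigma\mapsto\zeta$ is a smooth bi-Lipschitz embedding, and $|h-h'|\le\kappa|\zeta-\zeta'|$ with $\kappa<1$ uniform for $\tau\in J$. The image is the domain bounded by the curve $\beta/\cos\Theta(\beta,0)$, $|\beta|=1$, which does not depend on $\tau$. Evaluating at the pole gives $H(\tau,0)$.

Give $\mathbb R\times\mathbb C$ the Euclidean norm $(\Lambda^2\tau^2+|\zeta|^2)^{1/2}$. For large $\Lambda$, the Lipschitz constant of $H$ on $J\times Z$ and the norm of its derivative there are both less than $1$. By compactness, a smooth extension remains a strict contraction on a small neighborhood. Kirszbraun's theorem extends it from that neighborhood to the whole space. ∎

Let $g\in\mathcal G$. Since $(I+Dg)^{-1}=(I-U)/2$ is bounded, Hadamard's global inverse theorem shows that $\mathrm{id}+g$ is a diffeomorphism. Use $w=x+g(x)$ as the variable, and set

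$$u(w)=g(x)-x,\qquad X=\tfrac12(w-u),\qquad Y=\tfrac12(w+u).$$

Then $g=Y\circ X^{-1}$, and $Du$ is the Cayley transform of $Dg$. So $u$ has a Lipschitz constant depending only on $\Theta$, and

$$u_w=H(\tau,u_{\bar w}),\tag{8}$$

where $\tau$ is the scale of $Dg(X)$. Equation (2) becomes $\tau=\frac12\log\big(p(X)/q(Y)\big)$.

**Lemma A.3 (Regularity and Boundary Contact).** *Fix $J$, the extension of $H$, and $r>2$ with $\kappa\|\mathcal S\|_r<1$. Let $u\in W^{1,r}_{\rm loc}$ solve (8) on an open set, with $\tau=F(w,u(w))\in J$ and $F$ smooth.*

1. *The function $u$ is $C^{1,\alpha}$, and it is smooth near each point where $u_{\bar w}\in Z$. If $u_{\bar w}\in Z$ everywhere, all derivatives of $u$ have interior bounds in terms of $\Theta$, $J$, and local bounds on $u$ and on the derivatives of $F$.*
2. *For each boundary matrix $U$, the complex conjugate of $u-Uw$ is $\kappa$-quasiregular.*
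3. *If $u_{\bar w}(w_0)\in\partial Z$, then $U=Du(w_0)$ is a boundary matrix, and $u-Uw$ is not injective in any neighborhood of $w_0$.*

*Proof.* A difference quotient $f$ of $\bar u$ satisfies $|f_{\bar w}|\le\kappa|f_w|+C|\delta\tau|$, where $\delta\tau$ is the corresponding quotient of $\tau\in W^{1,r}_{\rm loc}$. For a cutoff $\varphi$ we have $(\varphi f)_w=\mathcal S(\varphi f)_{\bar w}$. Therefore

$$(1-\kappa\|\mathcal S\|_r)\,\|(\varphi f)_{\bar w}\|_r\le C\|f\nabla\varphi\|_r+C\|\varphi\,\delta\tau\|_r.$$

Thus $u\in W^{2,r}_{\rm loc}\subset C^{1,\alpha}$. Where $H$ is smooth, the derivatives of $u$ solve linear elliptic systems with Hölder coefficients. Iterating the interior Schauder estimates proves item 1.

Item 2 holds because $H(\tau,\zeta)$ does not depend on $\tau\in J$ when $\zeta\in\partial Z$.

For item 3, let $v=u-u(w_0)-U(w-w_0)$. We may assume that $v$ is not constant near $w_0$. It is smooth there, and $Dv(w_0)=0$. By item 2 and (F2), its Taylor series has a first nonzero homogeneous term $v_m$, of degree $m\ge2$.

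By the mean value formula, $v_w=K(w)v_{\bar w}$, where $K(w)$ is real-linear, continuous in $w$, and of norm at most $\kappa$. Hence $v_m$ solves the same system with $K$ frozen at $w_0$. Its derivative therefore takes values in a two-dimensional space of matrices whose nonzero members are invertible.

Any such space has the form $L_1\mathbb CL_2$ with $L_1,L_2$ invertible, because the quotient of two basis elements has nonreal eigenvalues. So $v_m$ equals $z\mapsto z^m$ up to invertible real-linear changes of source and target. It follows that $v$ has local degree $\pm m$ at $w_0$ and is not locally injective. ∎

**Lemma A.4 (Compactness).** *Let $g_j\in\mathcal G$ satisfy $\det Dg_j=p_j/(q_j\circ g_j)$, where $p_j,q_j$ are smooth positive functions converging to $p,q\in\mathcal D$. Suppose that for every open disc $B$ there is $\rho$ such that $g_j(B)$ and $g_j^{-1}(B)$ meet $B_\rho$ for all large $j$. Then a subsequence converges to some $g\in\mathcal G$ that pushes $p$ to $q$.*

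*Proof.* We first show that the $g_j$ are locally uniformly bounded. Fix $x_0$, and choose unit vectors $e_1,e_2,e_3$ such that the $\ell(e_i)$ are the cube roots of unity. Take discs about $x_0$ and $x_0+e_i$ so small that $|\ell(x'-x)-\ell(e_i)|\le\frac14$ for $x$ in the first and $x'$ in the second.

For large $j$, each of the three outer discs contains a point $x'$ with $|g_j(x')|\le\rho$. For some $i$ we have $\langle g_j(x),\ell(e_i)\rangle\ge\frac12|g_j(x)|$. Lemma A.1 then gives $|g_j(x)|\le4\rho$ near $x_0$. The same argument bounds $g_j^{-1}$.

The associated functions $u_j$ are thus uniformly Lipschitz and locally bounded. By Lemma A.3, applied on each disc, a subsequence converges smoothly to a solution $u$ of (8) with $u_{\bar w}\in Z$. The limits $X$ and $Y$ are surjective, because $x+g_j(x)$ and $g_j^{-1}(y)+y$ stay bounded for each $x$ and $y$.

Suppose that $u_{\bar w}(w_0)\in\partial Z$, and put $U=Du(w_0)$. We claim that each $u_j-Uw$ is injective. If it takes equal values at two points, the increments of $X_j$ and $Y_j$ satisfy

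$$(I-U)\Delta y=(I+U)\Delta x.$$

By (7), both sides vanish. So $\Delta x$ is parallel to $e$ and $\Delta y$ is orthogonal to $\ell(e)$. Lemma A.1 forces $\Delta x=0$, which proves the claim.

By (F2), the limit $u-Uw$ is injective or constant on each disc about $w_0$. Lemma A.3 excludes injectivity, so it is constant on the plane. Then $DX=(I-U)/2$ is a constant matrix of rank one, contradicting the surjectivity of $X$.

Hence $u_{\bar w}$ stays in the interior of $Z$. So $Du$ is everywhere the Cayley transform of some $A\in\Sigma_\Theta$, and

$$DX=(I+A)^{-1},\qquad DY=A(I+A)^{-1}.\tag{9}$$

A local diffeomorphism that is a locally uniform limit of homeomorphisms is injective. Therefore $X$ and $Y$ are diffeomorphisms, and $g_j\to g=Y\circ X^{-1}\in\mathcal G$. Equation (2) passes to the limit. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.5 (Constant Background).** *Let $p,q$ be smooth positive functions that equal the same constant outside $B_R$, with $\int_{B_R}p=\int_{B_R}q$. Then some $g\in\mathcal G$ satisfies (2) and*

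$$\sup_x|g(x)-x|\le C_\Theta R.$$

*The constant depends only on $\Theta$.*

*Proof.* We split the proof into three parts.

**Part 1. A truncated problem.** Choose a compact interval $J$ containing $0$ and all values of $\frac12\log(p(x)/q(y))$. Fix $H$ and $r$ as in Lemma A.3. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_N$, and supported in $B_{2N}$. For $u\in C(\overline{B_{2N}})$ put

$$\tau_u(w)=\frac{\chi(w)}2\log\frac{p\big((w-u)/2\big)}{q\big((w+u)/2\big)},$$

extended by zero. The equation

$$\omega=\overline{H\big(\tau_u,\overline{\mathcal S\omega}\big)}$$

is a fixed point equation for a contraction on $L^r\cap L^{r'}$. Its solution depends continuously on $u$. It is bounded in this space independently of $u$, since $|H(\tau_u,0)|\le\mathbf 1_{B_{2N}}$.

By (F1), the map $u\mapsto\overline{\mathcal C\omega}$ has relatively compact range in $C(\overline{B_{2N}})$. Schauder's fixed point theorem gives a solution $u=\overline{\mathcal C\omega}$ of (8) on the plane, with $\tau=\tau_u$. It vanishes at infinity and is $C^1$ by Lemma A.3.

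Let $U$ be a boundary matrix. The conjugate of $u-Uw$ is quasiregular. It is proper and has degree one, because $u$ is bounded and $\det U=-1$. By (F2) it is injective. Lemma A.3 now shows that $u_{\bar w}$ never meets $\partial Z$.

Since $u_{\bar w}\in L^r$, it takes values arbitrarily close to $0$. By connectedness it stays in the interior of $Z$. Thus $u$ is smooth and (9) holds. The maps $X$ and $Y$ are proper local diffeomorphisms of the plane, hence diffeomorphisms. We obtain $g=Y\circ X^{-1}\in\mathcal G$ with $\det Dg(X)=\exp(2\tau_u)$.

**Part 2. Removing the truncation.** Put $M=\sup|u|=\sup|g-\mathrm{id}|$ and $W=\{\tau_u\ne0\}$. Outside $W$ we have $|u_w|\le\kappa_0|u_{\bar w}|$, where $\kappa_0<1$ is the Lipschitz constant of $H(0,\cdot)$ on $Z$. On $W$, the derivative $Du$ is bounded in terms of $\Theta$. Hence

$$\omega=\mu\,\mathcal S\omega+\phi,\qquad|\mu|\le\kappa_0,\qquad|\phi|\le C\,\mathbf 1_W.$$

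Choose $r_0>2$ with $\kappa_0\|\mathcal S\|_{r_0}<1$. Since $\omega\in L^2$, it is given by the Neumann series, which also converges in $L^{r_0}$ and $L^{r_0'}$. Then (F1) yields $M^2\le C|W|$, with $C$ depending only on $\Theta$.

The set $W$ lies in $(\mathrm{id}+g)(B_R)\cup(\mathrm{id}+g^{-1})(B_R)$. By the divergence theorem,

$$|(\mathrm{id}+g)(B_R)|=\int_{B_R}(1+\det Dg+\operatorname{div}g)\le\pi R^2+|g(B_R)|+2\pi R(R+M).$$

The same bound holds for $g^{-1}$. Therefore

$$M^2\le C\big(|g(B_R)|+|g^{-1}(B_R)|+R^2+RM\big),\qquad C=C(\Theta).\tag{10}$$

As $\tau_u\in J$, the two areas are bounded independently of $N$, and so is $M$. Take $N>2R+M$. If $X$ or $Y$ lies in $B_R$, then $|w|\le2R+M$. So the cutoff has no effect, and $g$ satisfies (2).

**Part 3. A bound independent of the densities.** The sets $B_R$ and $g^{-1}(B_R)$ have the same $p$-mass. Thus the mass leaving $B_R$ under $g$ equals the mass entering it. Both densities equal the same constant outside $B_R$, so

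$$|g(B_R)\setminus B_R|=|g^{-1}(B_R)\setminus B_R|.\tag{11}$$

Suppose that $M_j/R_j\to\infty$ along a sequence of the solutions just constructed. After dilating source and target, we may assume that $M_j=1$ and $R_j\to0$. By (10) and (11), there is $c>0$ such that for large $j$,

$$|g_j(B_{R_j})|\ge c,\qquad |g_j^{-1}(B_{R_j})|\ge c.\tag{12}$$

The $u_j$ are bounded and uniformly Lipschitz. Their conjugates are $\kappa_0$-quasiregular where $|X_j|,|Y_j|>R_j$. This includes a fixed neighborhood of infinity, where the singularity is removable. By (F2), a subsequence converges uniformly on the Riemann sphere. The limit $u$ satisfies $\sup|u|=1$ and $u(\infty)=0$, and $\bar u$ is quasiregular on

$$\{X\ne0,\ Y\ne0\}\cup\{\infty\}.$$

Let $\Omega$ be the component of this open set that contains $\infty$.

Suppose that $u$ vanished on $\Omega$. Every boundary point would satisfy $X=Y=w/2$, and hence $w=0$. Then $\Omega$ would contain every nonzero point, contradicting $\sup|u|=1$.

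So $u$ is open on $\Omega$, and $u(\Omega)$ is a bounded open neighborhood of $0$. Its boundary lies in $u(\partial\Omega)\subset E_1\cup E_2$, where

$$E_1=u(\{X=0\}),\qquad E_2=u(\{Y=0\}).$$

These sets are compact. Every neighborhood of $E_1$ eventually contains $g_j(B_{R_j})$, and every neighborhood of $-E_2$ eventually contains $g_j^{-1}(B_{R_j})$. By (12), both sets have positive area. In particular, each contains two independent vectors.

Let $y\in E_1$ and $x\in E_2\setminus\{0\}$. The pairs $(0,y)$ and $(-x,0)$ are limits of points on the graphs of the $g_j$. Lemma A.1 gives $\langle y,\ell(x)\rangle\ge0$. Using two independent vectors $x$, we see that $E_1$ lies in a closed sector with apex $0$ and angle less than $\pi$. The inverse maps give the same conclusion for $E_2$.

Some ray from the origin meets these two sectors only at $0$. But every ray meets the boundary of $u(\Omega)$ at a nonzero point. This contradiction proves the lemma. ∎

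*Proof of Theorem 4.1.*

**Part 1. Uniqueness.** Let $g,g'\in\mathcal G$ push $p$ to $q$, and put $v=g-g'$. Work on an arbitrary bounded disc. Let $A=Dg(x)$, and let $A'$ be the positive multiple of $Dg'(x)$ with the same determinant as $A$. By (2),

$$|A'-Dg'(x)|\le C|v(x)|.$$

Also $|A-A'|\le Cd(\sigma,\sigma')$, so (3) and (4) give $\det(A-A')\le-c|A-A'|^2$. Together these imply

$$|v_z|\le\kappa|v_{\bar z}|+C|v|$$

for some $\kappa<1$. Suppose that $v\not\equiv0$. Applying (F3) to $\bar v$ on large discs shows that all zeros of $v$ are isolated and have negative index.

The diffeomorphism $f=(g')^{-1}\circ g$ preserves $p$ and is not the identity. Choose an open disc that is disjoint from its image under $f$. It has positive mass, so by Poincaré recurrence some iterate of it meets it again. By (F4), the field $f-\mathrm{id}$ has a zero $x_0$ of positive index.

Near $x_0$, however,

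$$v(x)=g'(f(x))-g'(x)=K(x)\big(f(x)-x\big),$$

where $K$ is continuous and $K(x_0)=Dg'(x_0)$ has positive determinant. So $v$ has positive index at $x_0$, a contradiction.

**Part 2. Existence.** Let $0\le\chi_j\le1$ be smooth, equal to $1$ on $B_{j-1}$, and supported in $B_j$. Put

$$p_j=\chi_jp+j^{-3},\qquad q_j=c_j\chi_jq+j^{-3},\qquad c_j=\frac{\int\chi_jp}{\int\chi_jq}\to1.$$

Lemma A.5 gives $g_j\in\mathcal G$ that pushes $p_j$ to $q_j$ and satisfies $|g_j-\mathrm{id}|\le C_\Theta j$.

Fix an open disc $B$. For large $j$, its image lies in $B_{(C_\Theta+1)j}$ and has $q_j$-mass at least $\int_Bp$. On the other hand,

$$\int_{B_{(C_\Theta+1)j}\setminus B_\rho}q_j\le c_j\int_{|y|\ge\rho}q+O(1/j).$$

So for a sufficiently large $\rho$, the set $g_j(B)$ meets $B_\rho$ for all large $j$. The same holds for $g_j^{-1}(B)$. Lemma A.4 supplies the solution.

**Part 3. Stability.** Let $(p_j,q_j)\to(p,q)$ in $\mathcal D^2$. By Scheffé's lemma, the densities converge in $L^1$, so they are tight. The corresponding solutions therefore satisfy the hypothesis of Lemma A.4. Every subsequence has a further subsequence converging to a solution for $(p,q)$, and that solution is unique by Part 1. ∎

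### A.4 Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

The following lemma holds in every dimension $D\ge2$.

**Lemma A.6 (Size of a Well-Posed Constraint).** *Let $\Sigma$ be well-posed. Then $\dim\Sigma\le D(D+1)/2$. Moreover, for every $A\in\Sigma$ and $\xi\ne0$, there is $v\ne0$ with $v\xi^\top\in T_A\Sigma$.*

*Proof.* Uniqueness for the standard Gaussian source makes $A\mapsto AA^\top$ injective on $\Sigma$. Invariance of domain gives the dimension bound.

Suppose that the second claim fails, and rotate the source so that $\xi$ points along the last coordinate. Projection onto the first $D-1$ columns is then injective on $T_A\Sigma$. Near $A$, the constraint therefore implies an equation

$$\partial_Dg=F(\partial_1g,\dots,\partial_{D-1}g)\tag{13}$$

with $F$ smooth.

Let $p$ be the standard Gaussian density and let $q$ be its image under $A$. The solution for this pair is $x\mapsto Ax$. Fix $m>D^2$. Perturb $p$ by a finite-dimensional family of compactly supported functions of integral zero, so that its $(m-1)$-jet at $0$ fills an open set. By stability, the solutions for small perturbations satisfy (13) near $0$.

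Differentiating (13) expresses the $m$-jet of $g$ at $0$ as a smooth function of the $m$-jet of its restriction to $\{x_D=0\}$. By (2), the same data determine the $(m-1)$-jet of the source density. So a smooth map on an open set of dimension $D\binom{m+D-1}{D-1}$ covers an open set of dimension $\binom{m+D-1}{D}$. The second number is $m/D^2$ times the first, which is impossible. ∎

*Proof of Theorem 4.2.* On $SL_2(\mathbb R)$, the infinitesimal form of (3) is

$$\det(dA)=|a|^2\big(d\theta^2-|d\sigma|^2\big).\tag{14}$$

The shear directions are exactly the nonzero tangent vectors to $SL_2(\mathbb R)$ with zero determinant. The graph of $\Theta$ has no such tangent vector if and only if $|\nabla\Theta|<1$. This proves item 3.

For any constraint $\Sigma$, put $\Sigma_1=\Sigma\cap SL_2(\mathbb R)$. Suppose that $\Sigma_1$ has a tangent vector of positive determinant. Then it contains nearby points $A,A'$ with

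$$0<\det(A-A')=2-\operatorname{tr}(A^{-1}A')<4.$$

So $A^{-1}A'$ is conjugate to a nontrivial rotation and preserves a centered Gaussian. The maps $A$ and $A'$ push this Gaussian to the same target. With (14), this proves item 2.

Now let $\Sigma$ be well-posed. The determinant is a nonzero quadratic form on $T_A\Sigma$, since this space contains $A$. By Lemma A.6, the form vanishes on infinitely many lines and $\dim\Sigma\le3$. Hence $\dim\Sigma=3$.

By the previous argument, $|d\theta|\le|d\sigma|$ on the surface $\Sigma_1$. So $\sigma:\Sigma_1\to\mathbb S_+$ is a local diffeomorphism. It is proper, because $\Sigma_1$ is closed and $\theta$ ranges over a circle. It is therefore a connected covering of the hemisphere, hence a diffeomorphism. Lifting $\theta$ to $\mathbb R$ gives $\Theta$ and proves item 1. ∎

*Proof of Theorem 4.3.* We first show that $\Sigma_\Theta$ spans all $2\times2$ matrices. Otherwise it is open in a hyperplane, which has the form $\{A:KA\in\mathrm{Sym}\}$ with $K\ne0$.

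If $Kv=0$ for some $v\ne0$, every $v\xi^\top$ is tangent, contrary to ellipticity. So $K$ is invertible. Ellipticity then says that $\xi^\top(KA)^{-1}\xi\ne0$ for all $\xi\ne0$, so $KA$ is definite. By connectedness and closedness, $\Sigma_\Theta=\pm K^{-1}\mathrm{SPD}$, which we have excluded.

The class $\mathcal G(\Sigma_\Theta)$ is invariant under separate translations of input and output. Every mollification of $c$ therefore satisfies the same hypothesis, and we first take $c$ smooth.

Apply cyclic monotonicity to fine subdivisions of a closed curve, in both orientations. This shows that the field $x\mapsto\nabla_xc(x,g(x))$ has zero circulation, so its Jacobian is symmetric. Taking $g$ affine, we find that $D^2_{xy}c(x,y)\,A$ is symmetric for all $x,y$ and all $A\in\Sigma_\Theta$. By linearity this holds for every matrix $A$, which forces $D^2_{xy}c=0$.

Thus $c(x,y)-c(x,0)-c(0,y)+c(0,0)=0$. This identity passes from the mollifications to $c$. ∎

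*Proof of Corollary 4.4.* The successive marginals of a positive Schwartz density are smooth and positive. Hence the conditional densities of each block, given the earlier blocks, belong to $\mathcal D$ and depend continuously on the conditioning variables.

Define the blocks in order. For fixed $x^{<i}$, use Theorem 4.1 to send $p(\cdot\mid x^{<i})$ to $q(\cdot\mid g^{<i}(x^{<i}))$. The resulting map is continuous by stability, and it pushes $p$ to $q$.

For uniqueness, suppose that the earlier blocks are determined. They form a bijection, so disintegration shows that the $i$-th block connects these conditional densities for almost every $x^{<i}$. Theorem 4.1 determines it there, and continuity determines it everywhere. ∎

### A.5 Proof of Theorem 4.5

Let $D\ge3$. In Parts 1 and 2, $\Sigma$ is elliptic and well-posed.

**Part 1. The tangent spaces.** Fix $A\in\Sigma$ and write $T=T_A\Sigma$. By Lemma A.6, for each $\xi\ne0$ the space $v(\xi)=\{v:v\xi^\top\in T\}$ is nonzero. By ellipticity, the functional $v\mapsto\xi^\top A^{-1}v$ is injective on it. So $v(\xi)$ is a line. It depends continuously on $\xi$, because its graph is closed.

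For a subspace $F\subset\mathbb R^D$, let $V(F)$ be the span of the lines $v(\xi)$ with $\xi\in F\setminus\{0\}$. No nonzero vector of $F$ is orthogonal to $A^{-1}V(F)$. Hence $\dim V(F)\ge\dim F$.

Take a basis $\xi_1,\dots,\xi_D$, and let $F_i$ be the span of its first $i$ vectors. Write matrices as $\sum_jm_j\xi_j^\top$, and let $T_i\subset T$ consist of those with $m_j=0$ for $j>i$. The map $T_i\to\mathbb R^D$ that reads off $m_i$ has kernel $T_{i-1}$. Its image contains $v(\xi)$ for $\xi\in F_i\setminus F_{i-1}$, and by continuity it contains $V(F_i)$. Therefore

$$\frac{D(D+1)}2\ge\dim T\ge\sum_{i=1}^D\dim V(F_i)\ge\frac{D(D+1)}2.$$

The basis was arbitrary, so $\dim V(F)=\dim F$ for every $F$.

Let $\dim F=2$. The space $T\cap(V(F)\otimes F)$ is a proper subspace of $V(F)\otimes F$. Hence some nonzero bilinear form on $V(F)\times F$ vanishes on all pairs $(v(\xi),\xi)$. If this form had rank one, $v$ would be constant on $F\setminus\{0\}$ by continuity, contradicting $\dim V(F)=2$. The form is thus nondegenerate.

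It follows that $v$ maps each projective line bijectively onto a projective line. So $v$ is injective, and its image is a projective subspace. The image spans $\mathbb R^D$, so $v$ is a collineation of $\mathbb{RP}^{D-1}$. Since $D\ge3$, the fundamental theorem of projective geometry gives $v(\xi)=\mathbb RL\xi$ for an invertible matrix $L$.

The matrices $\xi\xi^\top$ span $\mathrm{Sym}$. Comparing dimensions, we obtain $T=L\cdot\mathrm{Sym}$. Scale invariance gives $A\in T$, so $A=LS_0$ with $S_0$ symmetric. Ellipticity says that $\xi^\top S_0^{-1}\xi\ne0$ for $\xi\ne0$. After changing the sign of $L$ if necessary, $S_0$ is positive definite.

**Part 2. Flatness.** We show that the second fundamental form of $\Sigma$ vanishes at $A$. Replacing $\Sigma$ by $S_0^{-1/2}L^{-1}\Sigma S_0^{-1/2}$, we may assume that $A=I$ and $T=\mathrm{Sym}$.

For $A'\in\Sigma$, consider the linear conditions $K\cdot T_{A'}\Sigma\subset\mathrm{Sym}$ on a matrix $K$. By Part 1, their solutions form a line. So there is a smooth local solution $K(A')$ with $K(I)=I$. Let $\Gamma:\mathrm{Sym}\to\mathbb R^{D\times D}$ be its derivative at $I$.

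Parametrize $\Sigma$ near $I$ by $I+S+\Phi(S)$, where $S$ is symmetric and $\Phi(S)=O(|S|^2)$ is antisymmetric. Differentiating the defining condition for $K$ gives

$$\operatorname{skew}\big(\Gamma(S)S'\big)=-D^2\Phi(0)(S,S')=\operatorname{skew}\big(\Gamma(S')S\big).\tag{15}$$

The tangent space is constant along the ray through $I$, so $\Gamma(I)$ is scalar. Taking $S'=I$ in (15) shows that every $\Gamma(S)$ is symmetric.

For a unit vector $\xi$, put $\Gamma_\xi=\Gamma(\xi\xi^\top)$. For unit vectors $\xi,\eta$, identity (15) reads

$$(\Gamma_\xi\eta)\wedge\eta=(\Gamma_\eta\xi)\wedge\xi.\tag{16}$$

Wedging with $\xi$ shows that $\Gamma_\xi$ preserves every plane containing $\xi$. Since $D\ge3$, it preserves their intersection $\mathbb R\xi$. By symmetry it also preserves $\xi^\perp$, and every nonzero vector there is an eigenvector. Consequently

$$\Gamma_\xi=\alpha(\xi)I+\gamma(\xi)\,\xi\xi^\top.$$

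Substituting in (16) gives $\gamma(\xi)=-\gamma(\eta)$ whenever $\xi$ and $\eta$ are neither parallel nor orthogonal. Every unit vector belongs to a triple with this property pairwise, so $\gamma=0$.

Hence $\Gamma(S)$ is scalar for all $S$, and $D^2\Phi(0)=0$ by (15). The point $A$ was arbitrary, so the connected manifold $\Sigma$ is open in an affine subspace. In the original coordinates, this subspace is $L\cdot\mathrm{Sym}$.

The set $L^{-1}\Sigma$ is connected, consists of invertible symmetric matrices, and meets $\mathrm{SPD}$. It is therefore contained in $\mathrm{SPD}$, where it is both open and closed. Thus $\Sigma=L\cdot\mathrm{SPD}$.

**Part 3. The converse.** This direction is classical. After a linear change of the target, take $L=I$. For $p,q\in\mathcal D$, exactly one gradient of a convex function pushes $p$ to $q$ (McCann, 1995). It is a smooth diffeomorphism of $\mathbb R^D$ (Cordero-Erausquin & Figalli, 2019).

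If the densities converge in $\mathcal D$, tightness and uniqueness give locally uniform convergence of the normalized potentials. The limit is strictly convex, so sections of a fixed small height around each point have uniformly controlled size and shape. The right-hand sides of the Monge–Ampère equations are locally bounded above and below, uniformly along the sequence. Caffarelli's interior $C^{1,\alpha}$ and $C^{2,\alpha}$ estimates (see Figalli, 2017, Chapter 4), followed by Schauder estimates, give uniform local bounds on all derivatives. Hence the generators converge smoothly. ∎
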